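\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Universality of the Borwein--Preiss Construction\\ on Complete Separable Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a converse to the metric space version of the Borwein--Preiss variational principle.
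Let $X$ be a complete separable metric space and $G$ a uniformly bounded class of continuous functions on $X$ which contains $0$ and is closed under countable convex combinations.
We show that every bounded lower semicontinuous function attains its minimum after the addition of some member of $G$ if and only if, up to one fixed function and additive constants, $G$ contains a \emph{gauge family}, a generalization of a gauge-type function.
The perturbations can then be taken to be Borwein--Preiss series.
Consequently, if $G$ is the unit ball of a Banach space and separates points, mere attainment implies that the minimum is strong for all perturbations outside a $\sigma$-porous set.
Separability cannot be dropped.
On general complete metric spaces, we characterize attainment for classes that contain bumps and are stable under truncation, and for pointwise compact classes.
\end{abstract}

\begin{keyword}
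Borwein--Preiss variational principle \sep gauge-type function \sep perturbation \sep well-posedness \sep porosity
\end{keyword}
\maketitle

\section{Introduction}
A lower semicontinuous function which is bounded below need not have a minimizer, but it often acquires one after a small perturbation.
The perturbation can be taken Lipschitz by the principle of Ekeland \cite{Eke74}.
Under geometric assumptions on the space, it can be taken linear by that of Stegall \cite{Ste78}, and smooth by those of Borwein--Preiss \cite{BP87} and Deville--Godefroy--Zizler \cite{DGZ93}.

Li and Shi \cite{LS00} carried the Borwein--Preiss construction over to metric spaces.
Their tool is a \emph{gauge-type function}: a continuous $\rho:X\times X\to[0,+\infty]$ which vanishes on the diagonal and satisfies
\begin{equation}\label{gt}
\rho(z_i,x_i)\to0\quad\Longrightarrow\quad d(z_i,x_i)\to0
\end{equation}
for all sequences $\{x_i\}$ and $\{z_i\}$.
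We quote their result as refined by Kruger, Plubtieng and Seangwattana \cite[Theorem~3]{KPS}, in the case when all weights are positive.
Call $f:X\to\R\cup\{+\infty\}$ \emph{admissible} if it is lower semicontinuous, bounded below and not identically $+\infty$.

\begin{thm}[Borwein--Preiss principle in metric spaces]\label{BP}
Let $X$ be a complete metric space, $\rho$ a gauge-type function, $f$ admissible, $\ep>0$ and $f(x_0)\le\inf_Xf+\ep$.
Let $\{\de_i\}_{i=0}^\infty$ and $\{\ep_i\}_{i=1}^\infty$ be positive numbers with $\ep_i\downarrow0$.
Then there is a sequence $\{x_i\}_{i=1}^\infty$ converging to a point $\bx$ such that
\begin{enumerate}
\item $\rho(\bx,x_0)\le\ep/\de_0$ and $\rho(\bx,x_i)\le\ep_i$ $(i=1,2,\ldots)$;
\item $f(\bx)+\sum_{i=0}^\infty\de_i\rho(\bx,x_i)\le f(x_0)$;
\item $\bx$ is the only minimizer of $f+\sum_{i=0}^\infty\de_i\rho(\cdot,x_i)$.
\end{enumerate}
\end{thm}

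It is observed in \cite[Remark~4.4]{KPS} that \eqref{gt} can be relaxed, provided that the sets built in the proof still shrink to a point.
This suggests asking how far the method reaches.
\emph{If a class of perturbations satisfies a variational principle, for whatever reason, must there be a gauge from which the principle follows?}

Many sufficient conditions for variational principles are available; see \cite{DR00,IZ00,LW01} and, more recently, \cite{TZ23,BCK25}.
The necessary conditions known to us concern particular kinds of perturbations.
Ekeland's principle forces completeness \cite{Wes77,Sul81}, and smooth principles on a Banach space force smooth bump functions \cite{FHV96}.
Linear principles are tied to dentability \cite{Bou77}.
This link extends, together with martingale convergence, to cones of Lipschitz functions that determine the metric \cite{GLM89,DG01}.
On Riemannian manifolds, viscosity maximum principles at infinity are equivalent to the existence of suitable exhaustion functions \cite{MP16}.
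Closest to our main result is the theorem of Ghoussoub and Maurey \cite{GM85} that separable Banach spaces with the Radon--Nikod\'ym property have the asymptotic-norming property of James and Ho \cite{JH81}; see also \cite{GM86}.
It can be read as an affirmative answer for linear perturbations.

In this article we answer the question for every \emph{perturbation class}, that is, every class of continuous functions $X\to[-1,1]$ which contains $0$ and is closed under countable convex combinations.
Our results are as follows.

1) On a complete separable metric space, such a class makes every bounded lower semicontinuous function attain its minimum if and only if it contains a countable \emph{gauge family}, up to one fixed function and additive constants (Theorem~\ref{main}).
We assume no linear structure, Lipschitz condition, compactness or bump functions.

2) On such spaces, attainment improves itself.
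If the class separates points, the minimum can be made strong.
If it is also the unit ball of a Banach space, the exceptional perturbations form a $\sigma$-porous set (Corollary~\ref{por}).
Deville and Revalski \cite{DR00} reached this conclusion from a uniform supply of bump functions.
In the separable case, we replace that hypothesis by one which is also necessary.

3) The equivalence in 1) fails without separability.
For classes that contain bumps and are stable under truncation, attainment on any complete metric space is equivalent to the existence of a gauge which satisfies \eqref{gt} along its own Cauchy sequences (Theorem~\ref{fwd}).

4) For pointwise compact classes on any complete metric space, attainment is equivalent to the almost sure relative compactness of random paths of finite cost (Theorem~\ref{rnd}).
\medskip

Section~\ref{S2} is devoted to the main theorem, and Section~\ref{S3} to its consequences and limitations.
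Nonseparable spaces are treated in Section~\ref{S4}.
Section~\ref{S5} relates the results to the ``smooth'' regularity theory proposed in \cite{KPS}.

Throughout, $(X,d)$ is a nonempty metric space, balls are open, and $\N=\{1,2,\ldots\}$.
For a set $G$ of functions, $G+\R$ consists of the functions $g+c$ with $g\in G$ and $c\in\R$.
A function has a \emph{strong minimum} at $\bx$ if $\bx$ is a minimizer and all minimizing sequences converge to $\bx$.

\section{Converse Borwein--Preiss Variational Principle}\label{S2}

We first fix the classes of perturbations and the form of variational principle to be characterized.

\begin{defn}\label{Dcl}
A set $G$ of continuous functions $X\to[-1,1]$ is a \emph{perturbation class} if $0\in G$ and $\sum_{i=0}^\infty\de_ig_i\in G$ whenever $g_i\in G$, $\de_i\ge0$ and $\sum_{i=0}^\infty\de_i=1$.
It has the \emph{attainment property} if, for every bounded lower semicontinuous $f:X\to\R$, there is a $g\in G$ such that $f+g$ attains its minimum.
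\end{defn}

The basic example of a perturbation class is the closed unit ball of a Banach space of bounded continuous functions whose norm dominates the supremum norm.
One can also intersect this ball with a closed convex cone.

\begin{defn}\label{Dg}
Let $R$ be a nonempty family of functions $X\to[0,+\infty)$.
A sequence $\{x_j\}\subset X$ is \emph{$R$-tight} if
$$\inf_{\rho\in R}\ \limsup_{j\to\infty}\rho(x_j)=0.$$
We call $R$ a \emph{gauge family} if
\begin{enumerate}
\item $\inf_{\rho\in R}\rho(x)=0$ for all $x\in X$;
\item every $R$-tight sequence has a convergent subsequence.
\end{enumerate}
A gauge family is \emph{strong} if every $R$-tight sequence converges.
\end{defn}

Subsequences of tight sequences are tight.
If $\rho$ is a gauge-type function on a complete space, the functions $\min\{1,\rho(\cdot,y)\}$, $y\in X$, form a strong gauge family, since by \eqref{gt} their tight sequences are Cauchy.

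We can now state the main theorem.

\begin{thm}[Converse Borwein--Preiss principle]\label{main}
Let $G$ be a perturbation class on a complete separable metric space $X$.
The following are equivalent.
\begin{itemize}
\item[\rm(a)] $G$ has the attainment property.
\item[\rm(b)] There are a function $\psi:X\to\R$ and a countable gauge family $R$ such that $\psi+\rho\in G+\R$ for all $\rho\in R$.
\item[\rm(c)] For every admissible $f$ and every $\la>0$, there is a $g\in G$ such that each minimizing sequence of $f+\la g$ has a subsequence converging to a minimizer.
\end{itemize}
Moreover:
\begin{enumerate}
\item Let $\psi$ and $R$ be as in {\rm(b)}, and let $\de_i,\ep_i$ $(i=0,1,\ldots)$ be positive numbers with $\sum_{i=0}^\infty\de_i=1$.
Then in {\rm(c)} one can take
$$g=\psi+\sum_{i=0}^\infty\de_i\rho_i+{\rm const},\qquad\rho_i\in R,$$
with $\rho_i(\bx)\le\ep_i$ for all $i$ and all minimizers $\bx$ of $f+\la g$.
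If $R$ is strong, so is the minimum.
\item If {\rm(a)} holds and $G$ separates the points of $X$, then $R$ in {\rm(b)} can be chosen strong.
\end{enumerate}
\end{thm}

The proof rests on two lemmas, which hold in any metric space.
A \emph{$\de$-slice} of a nonempty set $B\subset X$, where $\de>0$, is a set
$$S(B,g,\de):=\{x\in B\mid g(x)<\inf\nolimits_Bg+\de\}\quad\mbox{with}\quad g\in G.$$
An \emph{ideal} is a nonempty family $\T$ of subsets of $X$ closed under taking subsets and finite unions.
We call it \emph{stable} if it contains every set $A$ with the following property:
\begin{equation}\label{st}
\mbox{for some $\de>0$, every nonempty $B\subset A$ has a $\de$-slice in $\T$.}
\end{equation}
It is essential that $\de$ does not depend on $B$.
The first lemma turns the attainment property into an induction principle.

\begin{lem}\label{key}
Suppose that $G$ has the attainment property and $\T$ is a stable ideal.
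If $X$ is covered by countably many open sets belonging to $\T$, then $X\in\T$.
\end{lem}

\begin{proof}
Suppose $X\notin\T$.
Take open sets $U_1\subset U_2\subset\ldots$ in $\T$ which cover $X$.
For $k\in\N$, call a nonempty set $B\subset X\setminus U_k$ \emph{$k$-thick} if none of its $2^{-k}$-slices is in $\T$.
Let $L_k$ be the closure of the union of all $k$-thick sets, and let $L_0:=X$.

Every $(k+1)$-thick set is $k$-thick, so the sets $L_k$ decrease.
As $L_k\cap U_k=\emptyset$, their intersection is empty.
The set $X\setminus(U_k\cup L_k)$ has no $k$-thick subset and therefore belongs to $\T$ by stability.
Hence $X\setminus L_k\in\T$.
It follows that every set outside $\T$ meets every $L_k$; in particular, $L_k\ne\emptyset$.

We claim that, for all $k\ge0$, $x\in L_k$ and $g\in G$,
\begin{equation}\label{step}
g(y)\le g(x)+2^{1-k}\quad\mbox{for some}\quad y\in L_{k+1}.
\end{equation}
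For $k=0$, this holds because $|g|\le1$.
For $k\ge1$, the continuity of $g$ gives a $k$-thick set $B$ with $\inf_Bg<g(x)+2^{-k}$.
The slice $S(B,g,2^{-k})$ is not in $\T$, so it contains a point $y\in L_{k+1}$.
This point satisfies \eqref{step}.

Define $f(x):=2^{3-k}$ for $x\in L_k\setminus L_{k+1}$.
This function is bounded.
It is lower semicontinuous, since its nonempty sublevel sets are the sets $L_k$.
If $g\in G$, $x\in L_k\setminus L_{k+1}$ and $y$ is as in \eqref{step}, then
$$f(y)+g(y)\le2^{2-k}+g(x)+2^{1-k}<f(x)+g(x).$$
Thus $f+g$ has no minimizer for any $g\in G$, a contradiction.
\end{proof}

The second lemma is a transfinite exhaustion by slices, a device familiar from the linear theory \cite{GM85,GM86}.

\begin{lem}\label{exh}
Let $\T$ be an ideal and let $A\ne\emptyset$ satisfy \eqref{st} with a given $\de$.
Then there are an ordinal $\kappa\ge1$ and functions $u_\al=g_\al-c_\al$ $(\al<\kappa)$, with $g_\al\in G$ and $c_\al\in[-1,1]$, such that the sets
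$$A_\al:=\{x\in A\mid u_\beta(x)\ge\de/2\ \mbox{for all}\ \beta<\al\},\quad
T_\al:=\{x\in A_\al\mid u_\al(x)<\de\}$$
satisfy $A_\kappa=\emptyset$ and $T_\al\in\T$ for all $\al<\kappa$.
If $X$ is separable, then $\kappa$ is countable.
\end{lem}

\begin{proof}
As long as $A_\al\ne\emptyset$, choose $g_\al\in G$ with $S(A_\al,g_\al,\de)\in\T$ and set $c_\al:=\inf_{A_\al}g_\al$.
There is a point $y_\al\in A_\al$ with $u_\al(y_\al)<\de/2$.
Hence the sets $A_\al$ strictly decrease and the process stops.
If $X$ has a countable base, choose from it a set $V_\al$ with $y_\al\in V_\al\subset\{u_\al<\de/2\}$.
Then $y_\beta\notin V_\al$ for $\beta>\al$, so the sets $V_\al$ are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The implication (c) $\Rightarrow$ (a) is obvious.
\medskip

(a) $\Rightarrow$ (b), and (ii).
By an \emph{envelope} we mean a nonempty set $H\subset G+\R$ whose pointwise infimum $\psi_H$ is finite.
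Like each member of $H$, the function $\psi_H$ has oscillation at most $2$.
A sequence is \emph{tight for $H$} if it is tight for the family $\{h-\psi_H\mid h\in H\}$.

Fix $r>0$.
A sequence is \emph{$r$-separated} if $d(x_i,x_j)\ge r$ for all $i\ne j$.
Let $\T$ consist of the sets $A\subset X$ that admit a countable collection of envelopes such that no $r$-separated sequence in $A$ is tight for all of them.
Since tightness passes to subsequences, $\T$ is an ideal.
It contains all balls of radius $r/2$, and countably many of these cover $X$.

\underline{The ideal $\T$ is stable.}
Let $A\ne\emptyset$ satisfy \eqref{st} and apply Lemma~\ref{exh}.
Collect the envelopes which witness $T_\al\in\T$ for all $\al<\kappa$, and add the envelopes
$$H_\al:=\{u_\beta\mid\beta<\al\}\qquad(1\le\al\le\kappa).$$
This collection is countable because $\kappa$ is.
Suppose that an $r$-separated sequence $\{x_j\}\subset A$ is tight for all its members.
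After passing to a diagonal subsequence, the limits $\ell_\beta:=\lim_ju_\beta(x_j)$ exist for all $\beta<\kappa$.
Tightness for $H_\al$ yields
\begin{equation}\label{nodrop}
\liminf_{j\to\infty}\psi_{H_\al}(x_j)\ge\inf_{\beta<\al}\ell_\beta\qquad(1\le\al\le\kappa).
\end{equation}
Since $A_\kappa=\emptyset$, we have $\psi_{H_\kappa}<\de/2$ on $A$.
By \eqref{nodrop}, there is therefore a least $\al<\kappa$ with $\ell_\al<3\de/4$.
If $\al\ge1$, then \eqref{nodrop} and the minimality of $\al$ give $\psi_{H_\al}(x_j)\ge\de/2$ for large $j$, that is, $x_j\in A_\al$.
If $\al=0$, this inclusion is trivial.
As $\ell_\al<\de$, a tail of the sequence lies in $T_\al$.
This contradicts the choice of the envelopes for $T_\al$.
Hence $A\in\T$.

By Lemma~\ref{key}, $X\in\T$.
Taking $r=1,1/2,1/3,\ldots$, we obtain envelopes $H^1,H^2,\ldots$ such that a sequence which is tight for all of them has no $r$-separated subsequence for any $r>0$.
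Its range is totally bounded, and so relatively compact by completeness.

\underline{Separation of points.}
Suppose that $G$ separates points.
The complement of the diagonal in $X\times X$ is Lindel\"of, so a countable set $G_0\subset G$ separates points too.
In this case, include in the list $H^1,H^2,\ldots$ the envelopes $\{g,c\}$, where $g\in G_0$ and $c$ is a rational constant.
Tightness for $\{g,c\}$ means that $\limsup_jg(x_j)\le c$ or $\liminf_jg(x_j)\ge c$.
Thus, if $\{x_j\}$ is tight for all $H^n$, then $\{g(x_j)\}$ converges for every $g\in G_0$.
Such a sequence has only one cluster point and, being relatively compact, converges.

\underline{Merging the envelopes.}
Write $\psi_n:=\psi_{H^n}$.
Subtracting one constant from all members of $H^n$, we may assume $|\psi_n|\le2$.
Discard those $h\in H^n$ for which $h-\psi_n\ge1$ everywhere.
This changes neither $\psi_n$ nor the tight sequences, and the remaining functions satisfy $0\le h-\psi_n\le5$.
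Put
$$\psi:=\sum_{n=1}^\infty2^{-n}\psi_n,\qquad
R':=\Bigl\{\sum_{n=1}^\infty2^{-n}(h_n-\psi_n)\Bigm|h_n\in H^n\ \mbox{for all}\ n\Bigr\}.$$
For $\rho\in R'$, we have $\psi+\rho=\sum_n2^{-n}h_n\in G+\R$, because the functions $h_n$ are uniformly bounded.
Clearly $\inf_{\rho\in R'}\rho(x)=0$ for all $x$.
Since $h_n-\psi_n\le2^n\rho$, an $R'$-tight sequence is tight for every $H^n$.
So $R'$ is a gauge family, and it is strong if $G$ separates points.

Finally, for each rational $c$, the open sets $\{\psi+\rho<c\}$, $\rho\in R'$, cover $\{\psi<c\}$.
Choose a countable subcover for each $c$.
The functions $\rho$ so selected form a countable family $R\subset R'$ whose infimum is still $0$.
Every $R$-tight sequence is $R'$-tight, which proves (b) and (ii).
\medskip

(b) $\Rightarrow$ (c), and (i).
This is a variant of the Borwein--Preiss iteration.
We may assume that $\la=1$, $\ep_i\le1$ and $\ep_i\to0$.
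As $\psi=\inf_{\rho\in R}(\psi+\rho)$, the oscillation of $\psi$ is at most $2$, and that of each $\rho\in R$ is at most $4$.
Set $\eta_l:=2^{-l-2}\min_{i\le l}\de_i\ep_i$, so that $2\sum_{l\ge i}\eta_l\le\de_i\ep_i$.

Let $F_0:=f+\psi$.
Given $F_i$, put $m_i:=\inf_XF_i$ and choose first $x_i\in X$ and then $\rho_i\in R$ such that
$$F_i(x_i)\le m_i+\eta_i,\qquad\de_i\rho_i(x_i)\le\eta_i.$$
Set $F_{i+1}:=F_i+\de_i\rho_i$.
Then $m_i\le m_{i+1}\le m_i+2\eta_i$.
Also $\rho_i(x_i)\le1$, so $0\le\rho_i\le5$ and the series $\sum_i\de_i\rho_i$ converges uniformly.
The function
$$\Phi:=f+\psi+\sum_{i=0}^\infty\de_i\rho_i=f+\sum_{i=0}^\infty\de_i(\psi+\rho_i)$$
has the form $f+g+{\rm const}$ with $g\in G$, so it is lower semicontinuous.
By uniform convergence, $\inf_X\Phi=\lim_lm_l\le m_i+\de_i\ep_i$ for every $i$.
On the other hand, $\Phi\ge F_{i+1}\ge m_i+\de_i\rho_i$.
Therefore
$$\rho_i(x)\le\ep_i+\frac{\Phi(x)-\inf_X\Phi}{\de_i}\qquad(x\in X,\ i=0,1,\ldots).$$
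Thus $\rho_i\le\ep_i$ at all minimizers of $\Phi$, and every minimizing sequence is $R$-tight.
Such a sequence has a convergent subsequence, whose limit is a minimizer.
If $R$ is strong, all minimizing sequences converge, and interlacing two of them shows that the limits agree.
\end{proof}

\section{Comments and Corollaries}\label{S3}

Our first consequence does not mention gauges.
Call a subset $N$ of a Banach space $P$ \emph{porous} if there is a $c>0$ such that, for all $g\in P$ and $s>0$, some ball of radius $cs$ centered within distance $s$ of $g$ misses $N$.
A countable union of porous sets is \emph{$\sigma$-porous}.
Such a set is meager.

\begin{cor}\label{por}
Let $X$ be a complete separable metric space and $P$ a Banach space of bounded continuous functions on $X$ with $\|\cdot\|_\infty\le\|\cdot\|_P$.
The following are equivalent.
\begin{itemize}
\item[\rm(a)] $P$ separates points and its closed unit ball has the attainment property.
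\item[\rm(b)] For every admissible $f$, the set of $g\in P$ for which $f+g$ has no strong minimum is $\sigma$-porous.
\end{itemize}
If these conditions hold, they also hold for some separable closed subspace of $P$.
\end{cor}

\begin{proof}
Assume (b).
Attainment follows from the Baire theorem.
If $P$ did not separate $x$ from $y\ne x$, then no perturbation of the function equal to $0$ on $\{x,y\}$ and $+\infty$ elsewhere would have a strong minimum.

Assume (a), and take $\psi$ and a strong gauge family $R$ from Theorem~\ref{main}.
Write $\psi+\rho=h_\rho+{\rm const}$ with $\|h_\rho\|_P\le1$.
Given $f$ and $n\in\N$, let $O_n$ be the set of $g\in P$ for which there is a $\rho\in R$ such that $\limsup_j\rho(x_j)\le1/n$ along every minimizing sequence of $f+g$.
If $g\in\bigcap_nO_n$, then all minimizing sequences of $f+g$ are $R$-tight, so $f+g$ has a strong minimum.
It remains to show that $P\setminus O_n$ is porous.

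Fix $g\in P$ and $s>0$.
Put $F:=f+g+s\psi$, $m:=\inf_XF$ and $\eta:=s/(3n)$.
Choose $x\in X$ and $\rho\in R$ with $F(x)+s\rho(x)\le m+\eta$.
Let $e\in P$ and $\|e\|_P<\eta$.
Up to a constant, $f+g+sh_\rho+e$ equals $\Phi:=F+s\rho+e$, and
$$\inf\nolimits_X\Phi\le m+2\eta,\qquad\Phi\ge m+s\rho-\eta.$$
Hence $\limsup_j\rho(x_j)\le3\eta/s=1/n$ along its minimizing sequences.
So $O_n$ contains the ball of radius $s/(3n)$ centered at $g+sh_\rho$.

The same argument applies in the closed linear span of the countably many functions $h_\rho$.
\end{proof}

The next corollary shows that, on separable sets, Stegall's principle is itself an instance of the Borwein--Preiss construction.

\begin{cor}\label{lin}
Let $X$ be a nonempty closed separable subset of the closed unit ball of a Banach space $E$.
The functionals $x^*\in E^*$ with $\|x^*\|\le1$ have the attainment property on $X$ if and only if there are $1$-Lipschitz affine functions $a_n$ on $E$ such that $\varphi:=\sup_na_n$ is finite and $\{\varphi-a_n\mid n\in\N\}$ is a strong gauge family on $X$.
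\end{cor}

\begin{proof}
Apply Theorem~\ref{main} with $\varphi=-\psi$ and $a_n=-(\psi+\rho_n)$ on $X$.
\end{proof}

If $E$ has the Radon--Nikod\'ym property, attainment holds by \cite{Ste78}.
For the unit ball of a separable $E$, the conclusion is then the theorem of \cite{GM85}, with a convex function in place of a norm.

\begin{rem}\label{Rem}
1. The function $\psi$ cannot be omitted.
On the unit ball of $\ell_2$, a nonnegative affine function that is small at $0$ is small everywhere.
So no gauge family there consists of affine functions.
For linear perturbations one can instead take $\psi(x)=-\frac12\|x\|^2$ and the functions $\frac12\|\cdot-y\|^2$, with $y$ in a countable dense subset of the ball.

2. Bumps at all points do not ensure attainment.
Let $X=\N$ be discrete and $G=\{g\mid|g(n)|\le1/n\ \mbox{for all}\ n\}$.
Each point is the strong minimizer of a member of $G$.
For $f(n)=2/n$, however, every function $f+g$ is positive and has infimum $0$.

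3. Separability is needed for (a) $\Rightarrow$ (b), even if $R$ is allowed to be uncountable.
Let $X$ be the set $\omega_1$ of countable ordinals with the discrete metric, and $G$ the class of nondecreasing functions $X\to[-1,1]$.
Given an admissible $f$, let $\bx$ be the least point with $f(\bx)<\inf_Xf+1$.
Adding the characteristic function of $\{x\mid x>\bx\}$ creates a strong minimum at $\bx$.

Now suppose that $R$ satisfies Definition~\ref{Dg}(i) and $\psi+\rho\in G+\R$ for all $\rho\in R$.
Then $\psi$ is nondecreasing, and hence constant on a tail of $\omega_1$.
All $\rho\in R$ are nondecreasing on this tail.
A sequence of distinct points of the tail has an upper bound, so it is $R$-tight, although it has no convergent subsequence.

4. Without separability, (a) $\Rightarrow$ (c) fails too if a measurable cardinal exists.
Let $X$ be a discrete space carrying a countably complete free ultrafilter.
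Let $G$ consist of the functions $X\to[0,1]$ which vanish on some member of it.
Then (c) fails for $f=0$.
On the other hand, any bounded $f$ equals a constant $a$ on some member $M$.
Either $a=\inf_Xf$, or there is an $\bx$ with $f(\bx)<\min\{a,\inf_Xf+1\}$.
In the second case, $\bx$ becomes a minimizer after adding the characteristic function of $X\setminus(M\cup\{\bx\})$.

5. We do not use the case of finitely many nonzero weights in \cite[Theorem~3(iv)]{KPS}, which does not hold for all gauge-type functions.
With one weight, it would give a point $\bx$ minimizing $f+\de_0\rho(\cdot,\bx)$; see \cite[Corollary~5]{KPS}.
There is no such point for $f(x)=e^x$ and $\rho(x,y)=(x-y)^2$ on $\R$.
\end{rem}

\section{Nonseparable Spaces}\label{S4}

In view of Remark~\ref{Rem}.3, a converse on general spaces needs a different formulation.
We give two, under additional assumptions on $G$.
The first is designed for smooth perturbations and involves the following conditions.
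\begin{itemize}
\item[(T)] \emph{Truncation.} There is a nondecreasing $\theta:\R\to[0,1]$, vanishing exactly on $(-\infty,0]$, such that $\theta\circ(g-c)\in G$ for all $g\in G$ and $c\in[-1,1]$.
\item[(B)] \emph{Bumps.} For all $x\in X$ and $r>0$, there is a $g\in G$ such that $\inf\{g(z)\mid d(z,x)\ge r\}>g(x)$.
\end{itemize}
By the chain rule, (T) holds for the unit ball of the space of $C^k$ functions which are bounded together with their first $k$ derivatives.
No uniformity in $x$ is required in (B).

\begin{defn}
A function $\rho:X\times X\to[0,1]$ is a \emph{forward gauge} if it vanishes on the diagonal and \eqref{gt} holds for all $\{z_i\}$ and all $\{x_i\}$ satisfying $\sup_{j>i}\rho(x_j,x_i)\to0$.
\end{defn}

This is a relaxation of the kind envisaged in \cite[Remark~4.4]{KPS}.
One-sided distances are used for sufficient conditions in \cite{BCK25}.
A related object in the linear theory is a winning tactic in the point-slice game \cite{Pro09}.

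\begin{thm}\label{fwd}
Let $G$ be a perturbation class satisfying {\rm(T)} on a complete metric space $X$.
The following are equivalent.
\begin{itemize}
\item[\rm(a)] $G$ satisfies {\rm(B)} and has the attainment property.
\item[\rm(b)] There is a forward gauge $\rho$ with $\rho(\cdot,y)\in G$ for all $y\in X$.
\end{itemize}
All conclusions of Theorem~\ref{BP} hold for any $\rho$ as in {\rm(b)}.
\end{thm}

\begin{proof}
(b) $\Rightarrow$ (a).
Constant sequences $\{x_i\}$ give (B).
To obtain the conclusions of Theorem~\ref{BP}, we follow \cite{LS00,KPS}.
Put $F_0:=f+\de_0\rho(\cdot,x_0)$ and $S_0:=\{F_0\le F_0(x_0)\}$.
For $i\ge1$, choose $x_i\in S_{i-1}$ with $F_{i-1}(x_i)\le\inf_{S_{i-1}}F_{i-1}+\de_i\ep_i$, and put
$$F_i:=F_{i-1}+\de_i\rho(\cdot,x_i),\qquad S_i:=\{x\in S_{i-1}\mid F_i(x)\le F_i(x_i)\}.$$
The sets $S_i$ are closed and decreasing, and $x_j\in S_i$ for $j\ge i$.
We have $\rho(\cdot,x_0)\le\ep/\de_0$ on $S_0$, and $\rho(\cdot,x_i)\le\ep_i$ on $S_i$ for $i\ge1$.
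Since $\rho$ is a forward gauge, $\diam S_i\to0$.
So $\bigcap_iS_i=\{\bx\}$ for some $\bx$, and $x_i\to\bx$.

The numbers $F_i(x_i)$ do not increase, and $F_i(\bx)\le F_i(x_i)$.
Hence $F:=\sup_iF_i$ satisfies $F(\bx)\le F_m(x_m)\le f(x_0)$ for all $m$.
If $x\ne\bx$ and $m$ is the first index with $x\notin S_m$, then $F(x)\ge F_m(x)>F_m(x_m)\ge F(\bx)$.
This proves the conclusions of Theorem~\ref{BP}.
Taking $\sum_i\de_i=1$ gives the attainment property.
\medskip

(a) $\Rightarrow$ (b).
Fix $r>0$.
Let $\T$ consist of the sets $A$ that admit functions $\rho_y\in G$ $(y\in A)$, with $\rho_y\ge0$ and $\rho_y(y)=0$, such that $\limsup_id(z_i,x_i)\le r$ whenever
\begin{equation}\label{fc}
x_i\in A,\quad z_i\in X,\quad\sup_{j>i}\rho_{x_i}(x_j)\to0,\quad\rho_{x_i}(z_i)\to0.
\end{equation}
These conditions pass to subsequences, so $\T$ is an ideal.

\underline{The ideal $\T$ is stable.}
Let $A\ne\emptyset$ satisfy \eqref{st}, apply Lemma~\ref{exh}, and let $\rho^\al_y$ $(y\in T_\al)$ witness $T_\al\in\T$.
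We use a sequence of thresholds, in the spirit of Stone's proof of paracompactness \cite{Sto48}.
For $m\in\N$ and $y\in A$, put $t_m:=(1-2^{-m})\de$ and let $\al_m(y)$ be the least $\al$ with $u_\al(y)<t_m$.
As $\de/2\le t_m<\de$, this ordinal exists and $y\in T_{\al_m(y)}$.
Define
$$\rho_y:=\sum_{m=1}^\infty2^{-m-1}\Bigl(\theta\circ\bigl(g_{\al_m(y)}-g_{\al_m(y)}(y)\bigr)+\rho_y^{\al_m(y)}\Bigr).$$
Then $\rho_y\in G$, $\rho_y\ge0$ and $\rho_y(y)=0$.

Assume \eqref{fc}.
For each $m$, there is an $i_m$ such that $\rho_{x_i}(x_j)<2^{-m-1}\theta(t_{m+1}-t_m)$ for $j>i\ge i_m$.
For such $i,j$ and $\beta=\al_m(x_i)$, it follows that $u_\beta(x_j)<u_\beta(x_i)+t_{m+1}-t_m<t_{m+1}$.
Thus
\begin{equation}\label{rank}
\al_{m+1}(x_j)\le\al_m(x_i)\qquad(j>i\ge i_m).
\end{equation}
Choose $m\in\N$ and $i\ge i_m$ so that $\al:=\al_m(x_i)$ is as small as possible.
By \eqref{rank} and minimality, $\al_{m+1}(x_j)=\al$ for all $j>\max\{i,i_{m+1}\}$.
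For these $j$, we have $x_j\in T_\al$ and $\rho^\al_{x_j}\le2^{m+2}\rho_{x_j}$.
So the tails of the two sequences satisfy \eqref{fc} for $T_\al$ and $\rho^\al$, and $\limsup_jd(z_j,x_j)\le r$.
Hence $A\in\T$.

\underline{An open cover.}
For $k\in\N$, let $U_k$ be the union of all sets $\{g<c\}$, where $g\in G$, $c\in\R$ and $\diam\{g<c+2/k\}\le r$.
By (B), the open sets $U_k$ cover $X$.
For such $g$ and $c$, the set $\{g<c+1/k\}$ is in $\T$, as witnessed by $\rho_y=\theta\circ(g-g(y))$.
Indeed, if $y$ is in this set and $\rho_y(z)<\theta(1/k)$, then both $y$ and $z$ lie in $\{g<c+2/k\}$.
Any nonempty $B\subset U_k$ meets one of the sets $\{g<c\}$, and then $S(B,g,1/k)\subset\{g<c+1/k\}$.
By stability, $U_k\in\T$.

Lemma~\ref{key} now gives $X\in\T$.
If the functions $\rho_y^{(n)}$ witness this for $r=1/n$, then $\rho(x,y):=\sum_{n=1}^\infty2^{-n}\rho^{(n)}_y(x)$ is the required forward gauge.
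\end{proof}

\begin{rem}
One cannot require $\rho$ to be of gauge type, even after passing to another complete metric with the same topology.
Let $X=\N$ be discrete, and let $G$ consist of all $g:\N\to[-1,1]$ with $g(n)\le g(m)+1/n$ whenever $n<m$.
Condition (T) holds with $\theta(t)=\min\{1,\max\{t,0\}\}$.
Let $\rho(n,m)$ equal $1/m$, $0$ or $1$ according as $n<m$, $n=m$ or $n>m$.
This function satisfies (b), because the sequences with $\sup_{j>i}\rho(x_j,x_i)\to0$ are eventually constant.
However, if $\rho'(\cdot,m)\in G$ and $\rho'(m,m)=0$ for all $m$, then $\rho'(n,m)\le1/n$ for $n<m$.
The sequence $1,2,3,\ldots$ is then Cauchy in every metric for which $\rho'$ is of gauge type.
\end{rem}

Our second criterion is a kind of completeness.
A \emph{random path} is a sequence $\{\xi_n\}_{n=0}^\infty$ of $X$-valued random variables, each taking finitely many values.
Let $\F_n$ be the $\sigma$-algebra generated by $\xi_0,\ldots,\xi_n$.
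The \emph{cost} of the path is $\E\sum_{n=0}^\infty c_n$, where
$$c_n:=\sup_{g\in G}\bigl(\E[g(\xi_{n+1})\mid\F_n]-g(\xi_n)\bigr)\ge0.$$
For the class of $1$-Lipschitz functions into $[-1,1]$, the cost is the expected length in the metric $\min\{d,2\}$.
For the functionals in Corollary~\ref{lin}, it is $\sum_n\E\|\E[\xi_{n+1}\mid\F_n]-\xi_n\|$, which vanishes for martingales.
The next theorem thus covers the mechanisms behind the principles of both Ekeland and Stegall; cf. \cite{GLM89,DG01} for earlier martingale criteria.

\begin{thm}\label{rnd}
Let $X$ be a complete metric space and $G$ a perturbation class which is compact in the topology of pointwise convergence.
The following are equivalent.
\begin{itemize}
\item[\rm(a)] $G$ has the attainment property.
\item[\rm(b)] The restriction of $G$ to every nonempty closed separable subset has the attainment property.
\item[\rm(c)] Every random path of finite cost almost surely has relatively compact range.
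\item[\rm(d)] Condition {\rm(c)} of Theorem~\ref{main} holds.
\end{itemize}
If these conditions hold and $G$ separates points, then paths of finite cost converge almost surely, and the minimum in {\rm(d)} can be made strong.
\end{thm}

\begin{proof}
Clearly (d) $\Rightarrow$ (a).
For (a) $\Rightarrow$ (b), extend a bounded lower semicontinuous $f$ from the closed set $Y$ by the constant $\sup_Yf+3$.
The extension is lower semicontinuous, and the minimizers of its perturbations lie in $Y$.

(b) $\Rightarrow$ (c).
Given a path of finite cost, apply Theorem~\ref{main} on the closure of the countable set of its values, obtaining $\psi$ and $R$.
We argue as in Neveu's lemma \cite[Lemma~V-2-9]{Nev75}.
The nonnegative supermartingale $\tau_n:=\E[\sum_{k\ge n}c_k\mid\F_n]$ tends to $0$ in mean and almost surely.
For each $h=\psi+\rho$ with $\rho\in R$, the process $h(\xi_n)+\tau_n$ is a supermartingale bounded below.
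So $h(\xi_n)$ converges almost surely to some $\ell_h$, and $h(\xi_n)+\tau_n\ge\E[\ell_h\mid\F_n]$.

As $R$ is countable, $\ell:=\inf_h\ell_h$ is a bounded random variable, and
$$\psi(\xi_n)+\tau_n\ge\E[\ell\mid\F_n]\to\ell\quad\mbox{almost surely}.$$
Hence, almost surely, $\limsup_n\rho(\xi_n)\le\ell_{\psi+\rho}-\ell$ for all $\rho\in R$.
The path is therefore almost surely $R$-tight, which gives (c).
If $G$ separates points, we can take $R$ strong, and the path converges almost surely.

(c) $\Rightarrow$ (d).
Write $[F]_\eta:=\{F<\inf_XF+\eta\}$.
We claim that, for every admissible $F$ and all $r,t>0$, there are $g\in G$ and $\eta>0$ such that $[F+tg]_\eta$ is covered by finitely many balls of radius $r$.

Suppose not.
For $n\ge0$, put $s_n:=2^{-n-1}t$, $t_n:=\sum_{k<n}s_k$, $\eta_n:=2^{-n}s_n$ and
$$D_n:=\bigcup_{g\in G}[F+t_ng]_{\eta_n}.$$
Let $x\in D_n$, say $x\in[F+t_ng]_{\eta_n}$, and let $K\subset X$ be finite.
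For each $h\in G$, we have $t_ng+s_nh\in t_{n+1}G\subset tG$.
So $[F+t_ng+s_nh]_{\eta_{n+1}}$ is a subset of $D_{n+1}$ and contains a point $y$ at distance at least $r$ from $K$.
Comparing the near-minimality of $x$ with that of $y$, we get
$$h(y)-h(x)<(\eta_n+\eta_{n+1})/s_n<2^{1-n}.$$
By compactness of $G$, there are finitely many such points $y_1,\ldots,y_q$ with $\min_i(h(y_i)-h(x))<2^{1-n}$ for all $h\in G$.
The vectors $(h(y_i)-h(x))_{i\le q}$, $h\in G$, form a convex set disjoint from $(2^{1-n},+\infty)^q$.
Separating these two sets gives $p_i\ge0$ with $\sum_ip_i=1$ and
$$\sum_{i=1}^qp_ih(y_i)-h(x)\le2^{1-n}\quad\mbox{for all}\quad h\in G.$$

Start from a point $\xi_0\in D_0$.
Given $\xi_0,\ldots,\xi_n$, apply the above with $x=\xi_n$ and $K=\{\xi_0,\ldots,\xi_n\}$, and let $\xi_{n+1}=y_i$ with probability $p_i$.
This path has $c_n\le2^{1-n}$ and is $r$-separated, contrary to (c).
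The claim follows.
If all paths of finite cost converge almost surely, the same argument with $K=\{\xi_n\}$ shows that one ball suffices.

Now let $f$ and $\la$ be given, and set $f_0:=f$.
Using the claim, choose successively $f_n:=f_{n-1}+\la_ng_n$ and $\gamma_n>0$, with $g_n\in G$ and
$$\la_n:=2^{-n}\min\{\la,\gamma_1/8,\ldots,\gamma_{n-1}/8\},$$
so that $[f_n]_{\gamma_n}$ is covered by finitely many balls (respectively, one ball) of radius $1/n$.
The function $\Phi:=f+\sum_{n=1}^\infty\la_ng_n$ belongs to $f+\la G$ and differs from $f_n$ by at most $\gamma_n/8$.
Hence $[\Phi]_{\gamma_n/2}\subset[f_n]_{\gamma_n}$.
All minimizing sequences of $\Phi$ are therefore totally bounded (respectively, Cauchy).
Completeness and lower semicontinuity finish the proof.
\end{proof}

\section{``Smooth'' Slopes and Error Bounds}\label{S5}

In \cite[Section~4]{KPS}, it is proposed to base criteria for error bounds on ``smooth'' slopes, including nonlocal ones.
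We close with an elementary observation which shows, for a natural nonlocal slope, when such a criterion is exact.

Let $G$ be a perturbation class and $f:X\to[0,+\infty]$ a lower semicontinuous function, and put $S:=\{f=0\}$.
With the convention $\inf\emptyset=+\infty$, define
\begin{align*}
d_G(x,S)&:=\sup_{g\in G}\bigl(\inf\nolimits_Sg-g(x)\bigr),\\
|\nabla f|_G(x)&:=\inf\{t>0\mid x\ \mbox{minimizes}\ f+tg\ \mbox{for some}\ g\in G\}.
\end{align*}
For the class of $1$-Lipschitz functions into $[-1,1]$, these are the distance to $S$ and the global slope in the metric $\min\{d,2\}$.

\begin{prop}\label{eb}
$G$ has the attainment property if and only if, for every such $f$ and every $\sigma>0$, the following are equivalent:
\begin{enumerate}
\item $\sigma d_G(x,S)\le f(x)$ for all $x\in X$;
\item $|\nabla f|_G(x)\ge\sigma$ whenever $0<f(x)<+\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
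Assume (i), and let $x$ with $0<f(x)<+\infty$ minimize $f+tg$.
Then $f(x)\le t\,d_G(x,S)\le tf(x)/\sigma$, so $t\ge\sigma$.
Thus (i) always implies (ii).

Suppose that $G$ has the attainment property.
Applying it to the function $\min\{F/\la,\inf_XF/\la+3\}$, we see that, for every admissible $F$ and $\la>0$, some $F+\la h$ with $h\in G$ has a minimizer.
If (i) fails at $x$, there are $g\in G$ and $t,\la>0$ with $t+\la<\sigma$ and
$$f(x)+tg(x)+2\la<t\inf\nolimits_Sg.$$
Choose $h\in G$ such that $f+tg+\la h$ has a minimizer $\bx$.
By the last inequality, $0<f(\bx)<+\infty$.
Since $|\nabla f|_G(\bx)\le t+\la<\sigma$, condition (ii) fails.

Finally, if attainment fails for some bounded lower semicontinuous $f$, we may assume $f\ge1$.
Then (ii) holds with $\sigma=1$, while (i) fails because $S=\emptyset$.
\end{proof}

On a complete separable metric space, this slope criterion is therefore exact for precisely those perturbation classes which satisfy condition (b) of Theorem~\ref{main}.

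\end{document}
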